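# THE MATRIX-VECTOR COST OF QUADRATIC EIGENVALUE PROBLEMS WITH LIGHT OR LOW RANK DAMPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many matrix-vector products are needed to locate, with backward error $\varepsilon$, the eigenvalues of $\lambda^2I-\lambda A-B$, where $A$ and $B$ are $n\times n$ Hermitian matrices of norm at most one. If $\|A\|\le h$, a randomized multishift process does this with $O((1+h/\varepsilon)^2\varepsilon^{-1}\log(n/\varepsilon))$ products. For small $\varepsilon$ and $n$ at least a fixed power of $1/\varepsilon$, this is optimal up to a constant factor for every $h\in[0,1]$, among all adaptive randomized algorithms. If instead a fixed, known real combination of $A$ and $B$ has rank $p\ge1$, the process needs only $O(p^{2/3}/\varepsilon)$ products, up to logarithms, on any fixed compact set that avoids at most three exceptional points. We do not prove that the exponent $2/3$ is optimal. All results assume exact arithmetic and count only products.

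**Key words.** quadratic eigenvalue problem, Krylov subspace, shifted linear systems, low rank damping, pseudospectrum, query complexity

**AMS subject classifications.** 65F15, 15A22, 68Q17

## 1. Introduction

A Krylov subspace does not change when the matrix is shifted. For this reason one Lanczos run, of about $\varepsilon^{-1}\log(n/\varepsilon)$ steps, resolves the whole spectrum of a Hermitian matrix of norm one to accuracy $\varepsilon$. There is no such invariance for the monic quadratic eigenvalue problem (QEP)

$$Q(\lambda)x\equiv(\lambda^2I-\lambda A-B)x=0. \tag{1.1}$$

In vibration analysis, $-A$ is the damping matrix and $-B$ is the stiffness matrix [17].

Li and Ye [11] set out to extend the Arnoldi and Lanczos processes to (1.1) by working directly with $A$ and $B$. Their projected matrices have growing bandwidth in general. If $\zeta B+\xi A$ has rank $p$, the bandwidth is at most $p+1$, and their convergence bound after $k$ steps uses polynomials of degree about $k/(p+1)$. Reaching degree $1/\varepsilon$ therefore costs about $p/\varepsilon$ products. Later methods include [2, 9] and, for low rank damping, [12, 16]. The question behind this work is how much of the economy of the Lanczos process can be kept for a QEP, by any method.

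To make the question precise, let

$$\Lambda_\varepsilon(Q)=\{\lambda:\sigma_{\min}(Q(\lambda))\le\varepsilon\}.$$

We call $\mathcal S$ an *$\varepsilon$-enclosure on $\Omega$* if

$$\Lambda_0(Q)\cap\Omega\subseteq\mathcal S\subseteq\Lambda_\varepsilon(Q).$$

Thus no eigenvalue in $\Omega$ is missed, and every reported point becomes an eigenvalue after a complex perturbation of $B$ of norm at most $\varepsilon$. We omit $\Omega$ when it is $\mathbb C$. An algorithm may be adaptive and randomized, and it sees $A$ and $B$ only through matrix-vector products.

Let $A$ and $B$ be Hermitian of norm at most one. Our first result is that, for $\|A\|\le h$, the number of products needed for an $\varepsilon$-enclosure is

$$\Theta\left(\Big(1+\frac h\varepsilon\Big)^2\frac{\log n}{\varepsilon}\right), \tag{1.2}$$

provided $\varepsilon$ is small and $n$ is at least a fixed power of $1/\varepsilon$ (Theorems 2.3 and 4.5). In this range, the worst-case cost is that of one Lanczos run exactly when $h=O(\varepsilon)$.

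Our second result concerns the class of Li and Ye. If $\zeta B+\xi A$ has rank at most $p$, with $\zeta,\xi$ fixed and known, then

$$O\big(p^{2/3}\varepsilon^{-1}\log(1/\varepsilon)\log(n/\varepsilon)\big) \tag{1.3}$$

products suffice on any fixed compact set avoiding at most three points (Theorem 3.1). So the cost need not grow in proportion to the bandwidth.

The standard way to compute pseudospectra is to examine a grid of shifts one at a time [18]. With a randomly started Lanczos iteration [10] at each shift, this takes order $(h+\varepsilon)\varepsilon^{-3}\log(n/\varepsilon)$ products. Our bound is smaller by the factor $h+\varepsilon$, because about $1/(h+\varepsilon)$ shifts share each recurrence.

Two ingredients have clear precedents. Complex shifted preconditioners are standard for the Helmholtz equation [6]. Shifted systems with unrelated right-hand sides are treated together in [15], and by a single forced wave equation in [1]. The latter is closest to our Lemma 2.1 and also has a rank one error matrix.

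Lower bounds against general algorithms are known for Hermitian eigenproblems [3, 14], linear systems [5], and spectral densities [13]. They correspond to the cost of a single Lanczos or block Lanczos run. From [3, 14] we take the ideas of planting a vector in a Gaussian matrix and of conditioning on past products. The additional task here is to show that order $(h/\varepsilon)^2$ nearby shifts cannot share their work. To our knowledge, neither (1.2) nor (1.3) has appeared before.

Section 2 develops the multishift process and applies it to light damping. Section 3 treats the low rank case, section 4 proves the lower bound, and section 5 concludes.

**Notation.** The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the 2-norm and the Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line; they are absolute except in section 3. For positive definite matrices, $X\asymp Y$ means $cY\preceq X\preceq CY$. The square lattice in $\mathbb C$ is $\mathbb Z[i]$.

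## 2. Multishift process for monic quadratic matrix polynomials

We first build a preconditioner for many shifts at once and then use it in an inverse iteration.

### 2.1. Shifted systems with unrelated right-hand sides

Let $H$ be Hermitian with $\|H\|\le1$, and let $0<w\le1$. For a sufficiently large constant $C_0$, define

$$M=\lceil C_0/w\rceil,\qquad z_k=4\cos(2\pi k/M+iw),\qquad \mathcal D=\operatorname{diag}(z_kI-H)_{k=1}^M. \tag{2.1}$$

We call the $z_k$ *nodes*. Every point of $[-1,1]$ is within $Cw$ of a node. Each node has $|\operatorname{Re}z_k|\ge2$ or $|\operatorname{Im}z_k|\ge w$, so $\sigma_{\min}(\mathcal D)\ge w$.

LEMMA 2.1. *There is a matrix $\mathcal W$ with $\|I-\mathcal W\mathcal D\|\le1/2$ such that each of $\mathcal W$ and $\mathcal W^*$ can be applied to a vector in $\mathbb C^{nM}$ with at most $2M$ products with $H$. In particular, $\mathcal W^*\mathcal W\asymp(\mathcal D^*\mathcal D)^{-1}$.*

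*Proof.* Let $\ell_1,\dots,\ell_M$ be the Lagrange polynomials of the nodes. Then $q_k(t)=(1-\ell_k(t))/(z_k-t)$ is a polynomial. Given $b=(b_k)$, compute

$$s_0=\sum_kq_k(H)b_k,\qquad s_{j+1}=Hs_j+\sum_kz_k^jb_k\quad(0\le j\le M-2).$$

Horner's rule with vector coefficients gives $s_0$ in fewer than $M$ products.

Write $b=\mathcal Dy$ and $e=\sum_k\ell_k(H)y_k$. By induction, $s_j=\sum_kz_k^jy_k-H^je$. Combining the $s_j$ with the coefficients of $\ell_k$ gives $y_k-\ell_k(H)e$, which we take as block $k$ of $\mathcal Wb$. This linear computation, run backward with conjugated coefficients, applies $\mathcal W^*$ at the same cost.

The blocks of $I-\mathcal W\mathcal D$ are $\ell_j(H)\ell_k(H)$, so its norm is at most $\max_{|t|\le1}\sum_k|\ell_k(t)|^2$ over real $t$. The nodes are the zeros of $T_M(t/4)-\cosh Mw$, where $T_M$ is the Chebyshev polynomial. With $t=4\cos\phi$ and $\theta_k=2\pi k/M+iw$, this gives

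$$|\ell_k(t)|\le\frac{\coth(Mw/2)}{M}\left|\frac{\sin\theta_k}{\cos\phi-\cos\theta_k}\right|
\le\frac CM\left(\Big|\cot\frac{\theta_k-\phi}2\Big|+\Big|\cot\frac{\theta_k+\phi}2\Big|\right).$$

For real $|x|\le\pi$ we have $|\cot((x+iw)/2)|^2\le C/(x^2+w^2)$. Summing over $k$ yields $\sum_k|\ell_k(t)|^2\le C/(Mw)$, which is at most $1/2$ for large $C_0$.

Finally, $\|\mathcal Wb\|$ is within a factor 2 of $\|\mathcal D^{-1}b\|$, and $\mathcal D$ is normal. This proves the last assertion. $\square$

### 2.2. Inverse iteration with random phases

Let $F_1,\dots,F_M$ be $n\times n$ matrices, let $\mathcal F=\operatorname{diag}(F_k)$, and let $0<\tau\le w$. We want to find every $k$ with $\sigma_{\min}(F_k)\le\tau$. Suppose that we can apply a Hermitian matrix

$$\mathcal P\asymp(\mathcal F^*\mathcal F+w^2I)^{-1}. \tag{2.2}$$

Put $\mathcal K=\mathcal F^*\mathcal F+\tau^2I$. The eigenvalues of $\mathcal P\mathcal K$ lie in $[c\tau^2/w^2,C]$. Chebyshev approximation gives a polynomial $r$ of degree $O(w/\tau)$ with $1/2\le xr(x)\le1$ on this interval. Hence the Hermitian matrix $\mathcal M=\tau^2r(\mathcal P\mathcal K)\mathcal P$ satisfies

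$$\tfrac12\tau^2\mathcal K^{-1}\preceq\mathcal M\preceq\tau^2\mathcal K^{-1}\preceq I. \tag{2.3}$$

This crude inverse couples different blocks. Random phases keep the coupling from cancelling the component that we want to amplify.

ALGORITHM 2.1 (multishift inverse iteration).

1. Choose $v=(v_k)$ uniformly on the unit sphere of $\mathbb C^{nM}$;
2. For $j=1,\dots,t$ do
3. &emsp;Multiply each $v_k$ by an independent $\omega_k$, uniform on the unit circle;
4. &emsp;$x=\mathcal Mv$;
5. &emsp;Accept every $k$ for which $x_k\ne0$ and $\|F_kx_k\|\le64\tau\|x_k\|$;
6. &emsp;Set $v_k=0$ if $k$ has ever been accepted, and $v_k=x_k$ otherwise;
7. EndDo

LEMMA 2.2. *Every accepted $k$ has $\sigma_{\min}(F_k)\le64\tau$. If $\sigma_{\min}(F_k)\le\tau$, the probability that $k$ is never accepted is at most $2(nM)^{1/4}2^{-t}$.*

*Proof.* The first claim follows from line 5. By (2.3),

$$\|\mathcal Fx\|^2\le v^*\mathcal M\mathcal K\mathcal Mv\le\tau^2\|v\|^2.$$

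A block retained in line 6 has $\|x_k\|\le\|F_kx_k\|/(64\tau)$. Thus $\|v\|\le64^{-j}$ after step $j$.

Suppose $\sigma_{\min}(F_k)\le\tau$. By (2.3), the $k$th diagonal block of $\mathcal M$ has a unit eigenvector $u$ with eigenvalue $\mu\ge1/4$. Let $a_j=u^*v_k$ after step $j$, and let $\mathcal E_j$ be the event that $k$ has not yet been accepted. On $\mathcal E_j$,

$$a_j=\mu\omega_ka_{j-1}+b_j,$$

where $b_j$ does not depend on the current phase $\omega_k$.

For every $b\in\mathbb C$ we have $\mathbb E|\omega_k+b|^{-1/2}\le2$. To see this, rotate $b$ to the real axis and use $|e^{i\theta}+b|\ge|\sin\theta|$. Consequently

$$\mathbb E\big[|a_j|^{-1/2};\mathcal E_j\big]\le4\,\mathbb E\big[|a_{j-1}|^{-1/2};\mathcal E_{j-1}\big].$$

Since $\Pr(|a_0|^2\le s)\le nMs$, we have $\mathbb E|a_0|^{-1/2}\le2(nM)^{1/4}$. On the other hand, $|a_t|^{-1/2}\ge8^t$. Therefore $8^t\Pr(\mathcal E_t)\le2(nM)^{1/4}4^t$. $\square$

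### 2.3. Lightly damped case

The upper bound does not require $A$ to be Hermitian.

THEOREM 2.3. *Let $B$ be Hermitian with $\|B\|\le1$, let $\|A\|\le h\le1$, and let $0<\varepsilon\le1/2$. Given $h$ and $\varepsilon$, an $\varepsilon$-enclosure for (1.1) can be computed with probability at least $9/10$ from*

$$O\big((1+h/\varepsilon)^2\varepsilon^{-1}\log(n/\varepsilon)\big)$$

*products with $A$, $A^*$, and $B$.*

*Proof.* Take $H=B$, $w=\max\{h,\varepsilon\}$, and $\tau=\varepsilon/65$. An eigenvalue with unit eigenvector $x$ satisfies $\lambda^2=x^*Bx+\lambda x^*Ax$. Hence $|\lambda|\le2$, and $\lambda^2$ is within $2w$ of $[-1,1]$.

Let $\Gamma$ consist of

- both square roots of every point of $(\tau/2)\mathbb Z[i]$ within $3w$ of $[-1,1]$;
- the points of $(\tau/4)\mathbb Z[i]$ of modulus at most $2w$.

Define the *cell* of $\gamma\in\Gamma$ by

$$|\lambda^2-\gamma^2|+w|\lambda-\gamma|\le\tau.$$

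On this cell, $\|Q(\lambda)-Q(\gamma)\|\le\tau$.

The cells cover the spectrum. For an eigenvalue with $|\lambda|<w$, use the nearest point of the second kind. For $|\lambda|\ge w$, choose $\gamma$ with $|\lambda^2-\gamma^2|\le\tau/2$, with its sign chosen so that $|\lambda+\gamma|\ge|\lambda|$. Then $w|\lambda-\gamma|\le\tau/2$.

Assign each $\gamma$ to a node within $Cw$ of $\gamma^2$. Each node receives $O(w^2/\varepsilon^2)$ points. So $\Gamma$ splits into $O(w^2/\varepsilon^2)$ batches, each containing at most one point $\gamma_k$ for each node $z_k$.

In a batch, put $F_k=Q(\gamma_k)$, or $F_k=z_kI-B$ if the node is unused. Since $\|\mathcal F-\mathcal D\|\le Cw$ and $\sigma_{\min}(\mathcal D)\ge w$,

$$\mathcal F^*\mathcal F+w^2I\asymp\mathcal D^*\mathcal D. \tag{2.4}$$

Thus $\mathcal P=\mathcal W^*\mathcal W$ satisfies (2.2), and applying $\mathcal M$ costs $O(Mw/\tau)=O(1/\varepsilon)$ products.

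Run Algorithm 2.1 on each batch with $t=\lceil C\log(n/\varepsilon)\rceil$, and return the union of the cells of the accepted points. This set lies in $\Lambda_{65\tau}(Q)$. A point whose cell contains an eigenvalue has $\sigma_{\min}(Q(\gamma))\le\tau$. Since $|\Gamma|\le C\varepsilon^{-2}$, Lemma 2.2 and a union bound show that all such points are accepted with probability at least $9/10$. $\square$

With the grid placed in the variable $\lambda$, the same proof gives the same bound for $\lambda I-T$ when $\|T\|\le1$ and $\|T-T^*\|\le h$.

## 3. Low rank case

Now let $E=\zeta B+\xi A$ have low rank, with no smallness assumption on its norm. We stop the block Krylov process at a degree well below $1/\varepsilon$. The resulting subspace captures some of the eigenvalues. It also supplies the preconditioner (2.2) that is needed to find the others.

THEOREM 3.1. *Fix real $\zeta,\xi$ with $\zeta^2+\xi^2=1$, and a compact set $\Omega$ on which $\lambda(\zeta\lambda-\xi)(\zeta\lambda-2\xi)\ne0$. Let $A,B$ be Hermitian of norm at most one, and let $\operatorname{rank}(\zeta B+\xi A)\le p$. Given $p\ge1$ and $0<\varepsilon\le1/2$, an $\varepsilon$-enclosure on $\Omega$ can be computed with probability at least $9/10$ from*

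$$O\big(p^{2/3}\varepsilon^{-1}\log(1/\varepsilon)\log(n/\varepsilon)\big)$$

*products. The implied constant depends only on $\zeta$, $\xi$, and $\Omega$.*

*Proof.* Put $H=(\zeta A-\xi B)/2$ and $s(\lambda)=2(\zeta\lambda-\xi)$. Then $\|H\|\le1$ and $Q=sF$, where

$$F(\lambda)=f(\lambda)I-H-g(\lambda)E,\qquad f=\frac{\lambda^2}{s},\qquad g=\frac{\xi\lambda+\zeta}{s}.$$

The functions $f,g$ are analytic near $\Omega$, and $f'\ne0$ on $\Omega$. So both are Lipschitz on $\Omega$, and finitely many discs on which $f$ is bi-Lipschitz cover $\Omega$. Set $w=\varepsilon p^{1/3}$, and assume for now that $w\le1$.

*The block Krylov stage.* Applying $E$ to $p$ Gaussian vectors almost surely gives its range. Let $U$ be an orthonormal basis of this range. Computing $EU$ determines $E$. Next compute an orthonormal basis $V$ of

$$\operatorname{span}\{U,HU,\dots,H^mU\},\qquad m=\lceil Cw^{-1}\log(1/\varepsilon)\rceil,$$

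together with $HV$. This takes $O(pm)$ products.

Let $a$ be a large fixed exponent, and choose the constant in $m$ accordingly. Use Chebyshev approximation of $1/x$ on $[w^2,C]$. For bounded $\mu$, it approximates $1/(|\mu-t|^2+w^2)$ on $[-1,1]$ to within $\varepsilon^a$ by a polynomial in $t$ of degree less than $m$. It does the same for $1/(\mu-t)=(\bar\mu-t)/|\mu-t|^2$ if $\operatorname{dist}(\mu,[-1,1])\ge w$.

Suppose that $\lambda\in\Omega$ is an eigenvalue with $\operatorname{dist}(f(\lambda),[-1,1])\ge w$. Its unit eigenvector satisfies

$$x=g(\lambda)(f(\lambda)I-H)^{-1}Ex,$$

so it is within $C\varepsilon^a$ of the range of $V$. Hence $\lambda$ belongs to

$$\mathcal S_1=\{\lambda\in\Omega:\sigma_{\min}(Q(\lambda)V)\le\varepsilon\}\subseteq\Lambda_\varepsilon(Q).$$

This set is known without further products. If $E=0$, we take it to be empty.

*The remaining eigenvalues.* These lie in

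$$\Omega'=\{\lambda\in\Omega:\operatorname{dist}(f(\lambda),[-1,1])<w\}.$$

Choose $\tau=c\varepsilon\le\varepsilon$ with $65\tau\max_\Omega|s|\le\varepsilon$. Choose $\delta=c\tau$ so that $F$ changes by at most $\tau$ between points of $\Omega$ at distance at most $\delta$. Let $\Gamma$ be a maximal $\delta$-separated subset of $\Omega'$.

Assign $\gamma\in\Gamma$ to a node within $Cw$ of $f(\gamma)$. By the bi-Lipschitz property, we again obtain $O(w^2/\varepsilon^2)$ batches. In a batch, $F_k=F(\gamma_k)$ has the form $\mu_kI-H-g_kE$ with $|\mu_k-z_k|\le Cw$. At an unused node take $\mu_k=z_k$ and $g_k=0$.

To construct $\mathcal P$, let $\widetilde U$ be an orthonormal basis of $\operatorname{span}\{U,HU\}$. Then

$$P_k\equiv F_k^*F_k+w^2I=N_k+\widetilde U\Xi_k\widetilde U^*,\qquad N_k=(\mu_kI-H)^*(\mu_kI-H)+w^2I,$$

where $\Xi_k$ is known and $\|\Xi_k\|\le C$. With $X_k=N_k^{-1}\widetilde U$, the Woodbury identity reads

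$$P_k^{-1}=N_k^{-1}-X_k\Xi_k(I+\widetilde U^*X_k\Xi_k)^{-1}X_k^*. \tag{3.1}$$

The inner inverse equals $I-\widetilde U^*P_k^{-1}\widetilde U\Xi_k$. Both it and $X_k$ therefore have norm at most $Cw^{-2}$.

The first stage gives every $X_k$ to within $\varepsilon^a$. After taking Hermitian parts, the correction term in (3.1) is thus known to within $C\varepsilon^aw^{-8}\le C\varepsilon^{a-8}$. Applying it costs no products with $A$ or $B$.

For the other term, $\operatorname{diag}(N_k)\asymp\mathcal D^*\mathcal D$ as in (2.4). Hence $O(\log(1/\varepsilon))$ steps of Chebyshev iteration, preconditioned by $\mathcal W^*\mathcal W$, apply a Hermitian approximation of $\operatorname{diag}(N_k^{-1})$ with error at most $\varepsilon^a$. Since $P_k^{-1}\succeq cI$, these two approximations together satisfy (2.2) when $a$ is large enough. Applying the resulting $\mathcal P$ costs $O(M\log(1/\varepsilon))$ products.

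Run Algorithm 2.1 on each batch with $t=\lceil C\log(n/\varepsilon)\rceil$. Let $\mathcal S_2$ be the set of points of $\Omega$ within $\delta$ of an accepted point. As in Theorem 2.3, $\mathcal S_1\cup\mathcal S_2$ is an $\varepsilon$-enclosure on $\Omega$ with probability at least $9/10$. The total cost is

$$O\left(\frac pw\log\frac1\varepsilon+\frac{w^2}{\varepsilon^3}\log\frac1\varepsilon\,\log\frac n\varepsilon\right),$$

which is the stated bound.

Finally, if $\varepsilon p^{1/3}>1$, omit the first stage and take $w=1$, $\Omega'=\Omega$, and $\mathcal P=I$. The cost is then $O(\varepsilon^{-3}\log(n/\varepsilon))$, and $\varepsilon^{-3}\le p^{2/3}/\varepsilon$. $\square$

For low rank damping, $\zeta=0$ and the only exceptional point is $\lambda=0$. With $f(\lambda)=\lambda$, the proof also encloses the entire spectrum of a matrix $T$ with $\|T\|\le1$ and $\operatorname{rank}(T-T^*)\le p$ at the same cost.

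## 4. A lower bound

We now show that Theorem 2.3 cannot be improved. We hide a null vector in a Gaussian matrix so that one of $K$ tests reveals it, and we prove that the tests cannot share their work. We then place the tests at $K$ different points of the spectral plane.

### 4.1. A hidden null vector

Fix the prime $L=10007$. Let $1/\rho\ge16L$ be an integer, and let $d=L^{\ell-1}/\rho$ with $\ell\ge2$. Let $J$ consist of the first $L^\ell$ columns of $I_d$, indexed by the vector space $\mathbb F_L^\ell$.

Choose $K\le\rho d$ distinct hyperplanes through the origin of this space. Let $P_1,\dots,P_K$ be the corresponding diagonal projections of order $L^\ell$, and put $D_j=J(LP_j-I)J^T$. Counting points gives

$$\operatorname{tr}D_j=0,\qquad \operatorname{tr}(D_jD_k)=\kappa^2d\,\delta_{jk},\qquad\kappa^2=L(L-1)\rho. \tag{4.1}$$

In the *null model*, $G\in\mathbb R^{d\times d}$ has independent $N(0,1/d)$ entries.

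In the *planted model* with parameter $\eta>0$, choose $j$ uniformly and $u\sim N(0,I+D_j)$. Given $u$, reweight the null law of $G$ by $\varphi_\eta(Gu)/\mathbb E_G\varphi_\eta(Gu)$, where $\varphi_\eta$ is the density of $N(0,\eta^2I)$. Equivalently, with $G_0$ an independent null matrix and $\hat u=u/\|u\|$,

$$G=G_0\big(I-(1-\theta)\hat u\hat u^T\big),\qquad\theta=\eta\,(\eta^2+\|u\|^2/d)^{-1/2}. \tag{4.2}$$

As $\eta\to0$, $u$ becomes a null vector of $G$.

LEMMA 4.1. *There is an absolute constant $0<\alpha<1/4$ such that the following holds for all large $d$. Suppose*

$$K,\ N,\ 1/\rho\le d^\alpha,\qquad N\le\frac{\alpha K\log d}{20\kappa^2}.$$

*Then every adaptive randomized test using at most $N$ products with $G$ or $G^T$ satisfies*

$$\liminf_{\eta\to0}\Pr\nolimits_{\rm planted}(\text{accept})\ge\Pr\nolimits_{\rm null}(\text{accept})-\tfrac15.$$

*Proof.* Call a quantity *tame* if its norm is at most $d^{C\alpha}$, and *negligible* if its norm is at most $d^{C\alpha-1/2}$. These constants $C$ will not depend on $\alpha$. We can therefore fix $\alpha$ at the end so that all negligible quantities tend to zero.

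*Step 1: the observed data.* Condition on the random seed of the test. After orthogonalizing and adding queries, we may assume that in round $t=1,\dots,N$ the test obtains $Gv_t$ and then $G^Tw_t$. Here $V_t=[v_1,\dots,v_t]$ and $W_t=[w_1,\dots,w_t]$ have orthonormal columns. Put

$$x_t=(I-W_{t-1}W_{t-1}^T)Gv_t,\qquad y_t=(I-V_tV_t^T)G^Tw_t.$$

With $V=V_N$, $W=W_N$, $X=[x_t]$, and $Y=[y_t]$, a telescoping sum gives

$$G=XV^T+WY^T+(I-WW^T)G(I-VV^T). \tag{4.3}$$

In the null model, orthogonal components of $G$ are independent. By induction, each $x_t$ and $y_t$, given the past, is the indicated projection of a fresh $N(0,I/d)$ vector. Given all the data, the $G$ in the last term of (4.3) may be replaced by a fresh copy.

Let $\widehat Y=[Y,D_1Y/\kappa,\dots,D_KY/\kappa]$. With null probability $1-o(1)$, the following are negligible:

$$X^TX-I,\qquad\widehat Y^T\widehat Y-I,\qquad v_s^TD_jy_t\quad(s\le t,\ \text{all }j). \tag{4.4}$$

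Indeed, for a fixed matrix $\Xi$, the variables $y_s^T\Xi y_t$ ($s<t$) and $v_s^T\Xi y_t$ ($s\le t$) have second moments at most $\|\Xi\|^2/d$. Given the past, $y_t^T\Xi y_t$ has mean within $N\|\Xi\|/d$ of $\operatorname{tr}\Xi/d$ and variance at most $2\|\Xi\|^2/d$. The same estimates apply to $X^TX$. Now use (4.1), Chebyshev's inequality, and a union bound over a tame number of entries. From here on, fix data satisfying (4.4).

*Step 2: most alternatives receive little of the work.* The matrix $S=W^TX$ is lower triangular. Put

$$\Theta_0=-SV^TY,\qquad\Theta_j=-SV^TD_jY.$$

Then $\Theta_0$ is strictly lower triangular, and so is each $\Theta_j$ up to a negligible error. Bounding $\|SV^T\widehat Y\|$ by (4.4) gives

$$\Theta_0\Theta_0^T+\kappa^{-2}\sum_{j=1}^K\Theta_j\Theta_j^T\preceq(1+\delta)I$$

with $\delta$ negligible.

The matrix $R=(I-\Theta_0)^{-1}=\sum_{k<N}\Theta_0^k$ is unit lower triangular and has norm at most $2N$. Moreover,

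$$R(I-\Theta_0\Theta_0^T)R^T=R+R^T-I,$$

and the right side has trace $N$. It follows that $\sum_j\|R\Theta_j\|_F^2\le2\kappa^2N$. At least nine tenths of the indices $j$ therefore satisfy

$$\|R\Theta_j\|_F^2\le20\kappa^2N/K\le\alpha\log d. \tag{4.5}$$

We use Carleman's inequality in the following form: if $\Xi$ is strictly lower triangular, then

$$\|(I-\Xi)^{-1}\|^2\le\exp(1+\|\Xi\|_F^2).$$

It holds because the singular values $s_k$ of $I-\Xi$ satisfy $\sum_k(s_k^2-1-\log s_k^2)=\|\Xi\|_F^2$, and each summand is nonnegative.

Apply this to the strictly lower part of $R\Theta_j$. For $j$ satisfying (4.5), we find that

$$I-\Theta_0-\Theta_j=R^{-1}(I-R\Theta_j)$$

has a tame inverse and determinant $1+o(1)$. Both properties survive negligible perturbations.

*Step 3: the likelihood ratio.* Fix such a $j$, and put $\Sigma=I+D_j$, $a=V^Tu$, and $b=Y^Tu$. By (4.3), $W^TGu=Sa+b$. Given the data and $u$, the remaining $d-N$ components of $Gu$ in the null model are Gaussian. Their mean is $(I-WW^T)Xa$, and each has variance $(\|u\|^2-\|a\|^2)/d$.

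The likelihood ratio of the data under alternative $j$ against the null model is therefore

$$\mathcal R_j=\mathbb E_u\big[\varphi_\eta(Sa+b)\Psi_\eta(u)\big],\qquad
\Psi_\eta(u)=\frac{(2\pi r^2)^{d/2}}{(2\pi s^2)^{(d-N)/2}}\exp\Big(-\frac{\|Xa\|^2-\|Sa\|^2}{2s^2}\Big).$$

Here $u\sim N(0,\Sigma)$, $r^2=\eta^2+\|u\|^2/d$, and $s^2=r^2-\|a\|^2/d$.

The covariance $\Gamma=Y^T\Sigma Y$ of $b$ differs negligibly from $I$. Write $u=u'+\Sigma Y\Gamma^{-1}b$, where $u'$ is independent of $b$. Then

$$Sa+b=\Phi b+SV^Tu',\qquad\Phi=I+SV^T\Sigma Y\Gamma^{-1},$$

and $\Phi$ differs negligibly from $I-\Theta_0-\Theta_j$.

With probability $1-o(1)$, the number $\|u'\|^2/d-1$ is negligible and $V^Tu'$ is tame. Call this event $\mathcal E$. Substitute $\Phi b+SV^Tu'=\eta y$ in the integral over $b$. Fatou's lemma gives

$$\liminf_{\eta\to0}\mathcal R_j\ge|\det\Phi|^{-1}\,\mathbb E_{u'}\big[p_b(b_*)\Psi_0(u_*);\mathcal E\big],$$

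where $p_b$ is the density of $b$, $b_*=-\Phi^{-1}SV^Tu'$, and $u_*=u'+\Sigma Y\Gamma^{-1}b_*$.

On $\mathcal E$, Step 2 shows that $b_*$ and $a_*=V^Tu_*$ are tame. Hence $r^2-1$ and $s^2-1$ are negligible at $u_*$ with $\eta=0$. We also have $Sa_*=-b_*$ and $\log(r^2/s^2)\ge\|a_*\|^2/(dr^2)$. Consequently

$$\log\Psi_0(u_*)\ge\tfrac N2\log2\pi+\tfrac12\|a_*\|^2-\tfrac12\big(\|a_*\|^2-\|b_*\|^2\big)-o(1),$$

$$\log p_b(b_*)=-\tfrac N2\log2\pi-\tfrac12\|b_*\|^2+o(1).$$

The leading terms cancel, so $\liminf_{\eta\to0}\mathcal R_j\ge1-o(1)$, uniformly in the data and in $j$.

The planted probability of acceptance equals $\mathbb E_{\rm null}[K^{-1}\sum_j\mathcal R_j;\text{accept}]$. By Fatou's lemma again, its lower limit is at least $\frac9{10}\Pr_{\rm null}(\text{accept})-o(1)$. $\square$

Although the models are hard to distinguish, they differ substantially in the matrix

$$Z=\rho J^T(G^TG+\rho^2I)^{-1}J.$$

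LEMMA 4.2. *Let $K,1/\rho\le d^\alpha$. The following statements hold with probability $1-o(1)$ as $d\to\infty$, provided $\eta$ is small enough.*

1. *In both models, $\|G\|\le3$ and $\|Z\|\le300L$.*
2. *In the null model, $\|P_jZP_j\|\le300$ for every $j$.*
3. *In the planted model, for the chosen $j$, one eigenvalue of $P_jZP_j$ lies in $[0.9L,1.1L]$ and the others are at most $300$.*

*Proof.* For a $d\times k$ standard Gaussian matrix $\Xi$ with $k\le d$ and a fixed matrix $S$, each of the inequalities

$$\sigma_{\min}(\Xi)\ge\sqrt d-\sqrt k-t,\qquad\|S\Xi\|\le\|S\|_F+(\sqrt k+t)\|S\| \tag{4.6}$$

fails with probability at most $e^{-t^2/2}$ [4, 7]. The bound on $\|G\|$ follows.

In the null model put $\widehat Z=\rho(G^TG+\rho^2I)^{-1}$. Delete $m$ columns of $G$, and use interlacing and (4.6). With probability $1-o(1)$, the $(m+1)$st smallest singular value of $G$ is at least $m/(4d)$ for all $\rho d\le m<d$. Thus

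$$\operatorname{tr}\widehat Z\le d+16\rho d^2\sum_{m\ge\rho d}m^{-2}\le33d.$$

The law of $\widehat Z$ is orthogonally invariant. To bound its compression to a fixed subspace of dimension $k\le d/16$, we may therefore use the range of an independent $\Xi$. By (4.6) and $\|\widehat Z\|\le1/\rho$, this compression has norm at most

$$\frac{\|\widehat Z^{1/2}\Xi\|^2}{\sigma_{\min}(\Xi)^2}\le4\Big(6+2\sqrt{k/(\rho d)}\Big)^2,$$

except with probability $e^{-k/2}+e^{-d/32}$. Taking $k=\rho d$ and $k=L\rho d$ proves the null claims, with 256 in place of 300.

For the planted model, set $\theta=0$ in (4.2). Then

$$\rho(G^TG+\rho^2I)^{-1}=\hat u\hat u^T/\rho+Z'.$$

Here $Z'$ is the inverse of the compression of $\widehat Z(G_0)^{-1}$ to $\hat u^\perp$, extended by zero. Hence $0\preceq Z'\preceq\widehat Z(G_0)$. Also $J^Tu$ lies in the range of $P_j$, and $\|J^T\hat u\|^2/\rho\to L$ in probability. Weyl's inequalities give the claims with room to spare, and continuity extends them to small $\eta$. $\square$

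### 4.2. A realization with bounded resolvent

A rational function of the spectral parameter will select one test at each location. Its obvious realization has internal states of size $\sqrt{\log q}$, where $q$ is the radius of the array of poles. This would lose a logarithm in the lower bound. A discrete fractional Sobolev norm removes the loss.

LEMMA 4.3. *Let $q\ge1$ and $\mathcal J=\{a\in\mathbb Z[i]:|a|\le4q\}$. Let $\Pi_a$, $a\in\mathcal J$, be $k\times k$ matrices of norm at most one. There are matrices $R,U,V$ of norm at most $Cq$, with $R$ of order $3k|\mathcal J|$, such that*

$$V(\nu I-R)^{-1}U=\sum_{a\in\mathcal J}\frac{\Pi_a}{(\nu-a)^3}.$$

*If $|\nu|\le2q$ and $\operatorname{dist}(\nu,\mathbb Z[i])\ge1/4$, then $(\nu I-R)^{-1}$, $(\nu I-R)^{-1}U$, and $V(\nu I-R)^{-1}$ have norm at most $C$.*

*Proof.* Extend $f\in\mathbb C^{\mathcal J}$ by zero to the lattice, and define

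$$\|f\|_+^2=\sum_{a\ne b}\frac{|f_a-f_b|^2}{|a-b|^3}.$$

Writing $\|\cdot\|_r$ for the $\ell^r$ norm, we have

$$cq^{-1/2}\|f\|_2\le\|f\|_+\le C\|f\|_2,\qquad\|f\|_6\le C\|f\|_+. \tag{4.7}$$

The first inequality uses only the terms with $b\notin\mathcal J$. The second uses the summability of $|a|^{-3}$. For the third, Parseval's identity gives $\|f\|_+^2\ge c\int_{[-\pi,\pi]^2}|\theta||\hat f(\theta)|^2d\theta$. The Hausdorff–Young and Hölder inequalities then give

$$\|f\|_6\le C\|\hat f\|_{6/5}\le C\big\||\theta|^{-1/2}\big\|_3\,\big\||\theta|^{1/2}\hat f\big\|_2.$$

For any multiplier $\phi$ on the lattice,

$$\|\phi f\|_+^2\le2\sum_a|f_a|^2\sum_{b\ne a}\frac{|\phi_a-\phi_b|^2}{|a-b|^3}+2\sum_{a\ne b}|\phi_b|^2\frac{|f_a-f_b|^2}{|a-b|^3}. \tag{4.8}$$

First let $\phi_a$ be the point of the disc $|z|\le4q$ nearest to $a$. The inner sum in (4.8) is at most $Cq$. By (4.7), the operator $(\Lambda f)_a=af_a$ has norm at most $Cq$ in $\|\cdot\|_+$.

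From now on let $\phi_a=1/(\nu-a)$. For each $r>2$, the norm $\|\phi\|_r$ is bounded uniformly in $\nu$. The inner sum in (4.8) equals $|\phi_a|^2\chi_a$, where

$$\chi_a=\sum_{b\ne a}\frac{|\phi_b|^2}{|a-b|}.$$

Young's inequality, with exponents $6/5$ and $3$, gives $\|\chi\|_6\le C$. Since $\|\phi f\|_2\le\|\phi\|_3\|f\|_6$, we obtain

$$\|\phi f\|_2+\|\phi f\|_+\le C\|f\|_+. \tag{4.9}$$

Let $e$ be the indicator of $\mathcal J$. We claim that $\|\phi e\|_+\le C$. The first sum in (4.8) is bounded by $\||\phi|^2\|_{6/5}\|\chi\|_6$. In the second, the terms with $|b|\ge3q$ total at most $q^{-2}\|e\|_+^2\le C$. The other nonzero terms have $|a-b|\ge q$ and total at most $Cq^{-1}\log(2q)$. This proves the claim.

Let $\mathcal H_+,\mathcal H_0,\mathcal H_-$ be $\mathbb C^{\mathcal J}$ with, respectively, the norm $\|\cdot\|_+$, the norm $\|\cdot\|_2$, and the norm dual to $\|\cdot\|_+$ under the pairing $\sum f_ag_a$. On $(\mathcal H_+\oplus\mathcal H_0\oplus\mathcal H_-)\otimes\mathbb C^k$, with $\Pi=\operatorname{diag}(\Pi_a)$, define

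$$R=\begin{pmatrix}\Lambda&0&0\\ \Pi&\Lambda&0\\0&I&\Lambda\end{pmatrix},\qquad\text{so that}\qquad
(\nu I-R)^{-1}=\begin{pmatrix}\phi&0&0\\ \phi^2\Pi&\phi&0\\ \phi^3\Pi&\phi^2&\phi\end{pmatrix}.$$

Put $Uy=(e\otimes y,0,0)$ and $V(f,g,r)=\sum_ar_a$. The transfer function is as stated, and the bounds on $R,U,V$ follow from (4.7), the bound on $\Lambda$, and duality.

By (4.9) and duality, multiplication by $\phi$ is bounded on each of the three spaces. It is also bounded from $\mathcal H_+$ to $\mathcal H_0$ and from $\mathcal H_0$ to $\mathcal H_-$. This bounds the resolvent. Together with $\|\phi e\|_+\le C$, it bounds $(\nu I-R)^{-1}U$, and the transposed argument bounds $V(\nu I-R)^{-1}$. Choosing orthonormal bases gives the required matrices. $\square$

### 4.3. The hard eigenvalue problem

LEMMA 4.4. *For each integer $0\le q\le1/\rho$ there are a number $K$ with $c(q+1)^2\le K\le C(q+1)^2$, a compact set $\mathbb D\subset\{|z|\le2\}$ independent of $G$, and a matrix $T(G)$ of order at most $C(q+1)^2d$ with the following properties. A product with $T$ or $T^*$ needs $O(1)$ products with $G$ and $G^T$. Whenever the conclusions of Lemma 4.2 hold,*

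1. *$\|T\|\le C$ and $\|T-T^*\|\le C\rho q$;*
2. *in the null model, $\sigma_{\min}(zI-T)\ge c\rho$ on $\mathbb D$;*
3. *in the planted model, $T$ has an eigenvalue in $\mathbb D$.*

*Proof.* Put

$$H_\rho=\begin{pmatrix}\rho I&G^T\\G&-\rho I\end{pmatrix},\qquad\widehat J=\begin{pmatrix}J\\0\end{pmatrix}.$$

Since $H_\rho^2$ is block diagonal, direct calculation gives

$$\|H_\rho^{-1}\|\le1/\rho,\qquad\widehat J^TH_\rho^{-1}\widehat J=Z,\qquad\|\sqrt\rho\,H_\rho^{-1}\widehat J\|^2=\|Z\|. \tag{4.10}$$

*The case $q=0$.* Take $K=1$, $\mathbb D=[-\rho/2,\rho/2]$, and $T=H_\rho-\widehat JP_1\widehat J^T/L$. For real $|z|<\rho$, the matrix $T-zI$ has Schur complement

$$S(z)=(\rho-z)I+\frac{G^TG}{\rho+z}-\frac{JP_1J^T}{L}.$$

Let $S_0=\rho I+G^TG/\rho$. The least $\mu$ with $JP_1J^T\preceq\mu S_0$ is $\|P_1ZP_1\|$.

In the null model, $S(z)\succeq(\frac14-\frac{300}L)S_0\succ0$ for $|z|\le3\rho/4$. As $T$ is Hermitian, claim 2 follows.

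In the planted model, $S(-\rho/2)\succeq(1.5-1.1)S_0\succ0$. However, $S(\rho/2)\preceq\frac23S_0-JP_1J^T/L$ has a negative eigenvalue. So $S(z)$ is singular somewhere in $\mathbb D$.

*Selecting the tests for $q\ge1$.* Let $a_1,\dots,a_K$ be the points of $\Delta\mathbb Z[i]$ of modulus at most $q$, where $\Delta$ is a large fixed integer. Let $R,U,V$ be the realization from Lemma 4.3 of

$$F(\nu)=\frac1{8L}\sum_{j=1}^K\frac{P_j}{(\nu-a_j)^3}.$$

Let $\mathbb D_j$ be the disc $\nu=a_j+(1+t)/2$, $|t|\le1/2$, and put $\mathbb D=\bigcup_j\rho\mathbb D_j$. On $\mathbb D_j$,

$$F(\nu)=\frac{P_j}{L(1+t)^3}+F_1(\nu),\qquad\|F_1(\nu)\|\le C\Delta^{-3}.$$

Fix $\Delta$ so that $300L\|F_1\|\le1/14$, and consider $\Phi(\nu)=I-Z^{1/2}F(\nu)Z^{1/2}$.

If $F_1$ is omitted, this matrix is normal. Its eigenvalues are then $1-\mu/(L(1+t)^3)$, where $\mu$ runs over the eigenvalues of $P_jZP_j$. Those with $\mu\le300$ have modulus at least $3/4$. One with $\mu\in[0.9L,1.1L]$ vanishes inside the disc. On the boundary it has modulus at least $1/7$, because $|(1+t)^3-1|\ge5/8$ there.

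We use Rouché's theorem for matrices: if analytic matrix functions satisfy $\|\Phi_0^{-1}(\Phi_1-\Phi_0)\|<1$ on a circle, their determinants have equally many zeros inside. Restoring $F_1$, we conclude that

- in the null model, $\|\Phi^{-1}\|\le14$ on all the discs;
- in the planted model, $\|\Phi^{-1}\|\le14$ on the boundary of the chosen disc, and $\det\Phi$ has a zero inside.

Call these two sets, the discs and the boundary circle respectively, the *regular set*.

*A pencil.* With $z=\rho\nu$, define

$$\mathcal L(z)=\begin{pmatrix}H_\rho&\sqrt\rho\,\widehat J&0&0\\ \sqrt\rho\,\widehat J^T&0&\rho I&0\\0&\rho I&0&\rho V\\0&0&\rho U&zI-\rho R\end{pmatrix}.$$

Eliminate the first and last blocks. By (4.10) and Lemma 4.3, the pivots have inverses of norm $O(1/\rho)$ on $\mathbb D$, and the elimination multipliers are bounded. The Schur complement is

$$\rho\begin{pmatrix}-Z&I\\I&-F(\nu)\end{pmatrix}.$$

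The matrices $Z$ and $F$ are bounded, and $(I-ZF)^{-1}=I+Z^{1/2}\Phi^{-1}Z^{1/2}F$. Hence $\det\mathcal L(\rho\nu)$ and $\det\Phi(\nu)$ have the same zeros in the discs, and $\|\mathcal L^{-1}\|\le C/\rho$ on the regular set.

*A matrix.* Write $\mathcal L(z)=z(I-YY^T)-T_0$, where the columns of $Y$ are the coordinate vectors of the first three blocks. Then $\|T_0\|\le C$ and $\|T_0-T_0^*\|\le C\rho q$.

Let $m\ge2$, and let $\omega$ run over the $m$th roots of unity. Put $W=\operatorname{diag}(\omega)$, $b=m^{-1/2}(1)_\omega$, and $g=-m^{-1/2}(\omega^2)_\omega$. Expanding in a geometric series gives $g^T(xI-W)^{-1}b=x/(1-x^m)$ for $|x|<1$. With $\beta=4\rho q$, set

$$T=\begin{pmatrix}T_0&\beta Y(g^T\otimes I)\\ \beta(b\otimes I)Y^T&\beta W\otimes I\end{pmatrix}.$$

On $\mathbb D$ we have $|z|\le\beta/2$. The last block of $zI-T$ therefore has an inverse of norm at most $2/\beta$, and it can be eliminated with bounded multipliers. The Schur complement is

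$$\mathcal L(z)-\frac{z(z/\beta)^m}{1-(z/\beta)^m}\,YY^T.$$

The last term has norm at most $\beta2^{-m}$. Choose $m=\lceil\log_2(Cq)\rceil$ so that this is at most $1/(2\|\mathcal L^{-1}\|)$ on the regular set. Claim 2 follows, and Rouché's theorem gives claim 3. Claim 1, the bound on the order, and the cost of a product follow from the construction. $\square$

THEOREM 4.5. *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le c$, $0\le h\le1$, and $n\ge\varepsilon^{-C}$. Suppose that an adaptive randomized algorithm returns an $\varepsilon$-enclosure for (1.1) with probability at least $2/3$, for all real symmetric $n\times n$ matrices with*

$$0\preceq-A\preceq hI,\qquad\tfrac18I\preceq-B\preceq I.$$

*Then in the worst case it uses at least $c(1+h/\varepsilon)^2\varepsilon^{-1}\log n$ products.*

*Proof.* Choose $\rho\in[C_2\varepsilon,2C_2\varepsilon]$ with $1/\rho$ an integer, where $C_2$ is a large constant. Put $q=\lfloor h/\rho\rfloor$. Divide $T$ and $\mathbb D$ of Lemma 4.4 by an absolute constant so that, on the events of Lemma 4.2,

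$$\|T\|\le\tfrac18,\qquad\|T-T^*\|\le\tfrac h4,\qquad\mathbb D\subset\{|z|\le\tfrac1{16}\}.$$

Put $\lambda_0=i/2-h/4$ and $X=\lambda_0I+iT$, and define

$$A=X+X^*=-\tfrac h2I+i(T-T^*),\qquad B=-X^*X.$$

These Hermitian matrices satisfy the required inequalities. For $\lambda=\lambda_0+iz$,

$$Q(\lambda)=(\lambda I-X^*)(\lambda I-X)=-\big((1+z)I+T^*\big)(zI-T).$$

The first factor on the right has smallest singular value at least $1/2$ on $\mathbb D$. For large $C_2$, the set $\lambda_0+i\mathbb D$ is therefore disjoint from $\Lambda_\varepsilon(Q)$ in the null model. In the planted model it contains an eigenvalue.

Replace $A$ and $B$ by their real symmetric representations of twice the order. Up to a fixed unitary similarity, this replaces $Q(\lambda)$ by $Q(\lambda)\oplus Q(\lambda)^T$, so $\sigma_{\min}$ is unchanged.

Take the largest admissible $d$ for which the order is at most $n$. Pad to order $n$ with scalar blocks $\lambda^2+1$, which have modulus at least $1/2$ on $\lambda_0+i\mathbb D$. If the exponent in $n\ge\varepsilon^{-C}$ is large enough, then $d\ge\sqrt n$, and the hypotheses of Lemmas 4.1 and 4.2 hold with

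$$N=\left\lfloor\frac{\alpha K\log d}{20\kappa^2}\right\rfloor\ge c\Big(1+\frac h\varepsilon\Big)^2\frac{\log n}\varepsilon.$$

Suppose the algorithm uses fewer than $c'N$ products, where $c'$ is a sufficiently small constant. We can simulate it with at most $N$ products with $G$ and $G^T$, stopping it if it exceeds this budget. Accept when its output misses $\lambda_0+i\mathbb D$.

This test accepts with probability at least $2/3-o(1)$ in the null model. In the planted model it accepts with probability at most $1/3+o(1)$ for all small $\eta$. This contradicts Lemma 4.1. $\square$

## 5. Conclusions

For small $\varepsilon$ and $n$ polynomially large in $1/\varepsilon$, Theorems 2.3 and 4.5 determine the matrix-vector cost of enclosing the spectrum of a Hermitian QEP at every damping level $h\le1$. It is the cost of order $(1+h/\varepsilon)^2$ Lanczos runs. All the difficulty in the lower bound lies in one disc of radius $O(h+\varepsilon)$, so in the worst case the whole spectrum costs only a constant factor more than that disc. The lower bound covers linearized and direct Krylov methods, restarts, and inner iterative solves. It does not cover methods that factor the matrices.

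For the Hermitian low rank class of Li and Ye, away from at most three points, the dependence on the rank is at most $p^{2/3}$ up to logarithms. We have not proved a matching lower bound in $p$. We have also not optimized the power of $1/\varepsilon$ required of $n$, or studied storage, other arithmetic, and rounding errors.
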